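\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathcal E}
\newcommand{\Hi}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\St}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\begin{document}

\title{Slow Perron--Frobenius Modes in Negative Curvature Are Diffusion Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the geodesic flow on a closed manifold of curvature at most $-1$, we prove that all Perron--Frobenius (Pollicott--Ruelle) resonances in a strip $\re\gamma<c_0$ are real and semisimple. They are comparable, one by one, to the small eigenvalues of the Laplacian, and the expansion of correlations in these modes holds with uniform bounds. All constants depend only on the dimension and on bounds for the curvature and its derivatives, not on the size of the manifold. For a grain of $L^d$ independent random negatively curved cells with periodic boundary conditions, the slow resonances multiplied by $L^2$ converge in probability to the spectrum of a nonrandom diffusion operator. For $d\le3$ the spectral determinant of the slow modes converges to the diffusive one.
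\end{abstract}
\maketitle

Departures of level statistics from random matrix theory have been tied to two different classical spectra. For an ensemble of disordered metallic grains it is the spectrum of the diffusion operator \cite{AS,AA}. For a single chaotic system, Andreev, Agam, Simons and Altshuler \cite{AASA}, following Ref.~\cite{AAA}, argued that it is the Perron--Frobenius spectrum, the set of rates at which a smooth density relaxes under the deterministic flow. They remarked that in a disordered grain the smallest nonzero rate is the inverse Thouless time.

One grain with frozen disorder is itself a deterministic system. The two pictures therefore agree only if its slow Perron--Frobenius modes are its diffusion modes, one for one. This is far from evident. The Perron--Frobenius rates, or Pollicott--Ruelle resonances \cite{PR}, are eigenvalues of a strongly non-self-adjoint operator. In general they are complex, may carry Jordan blocks, and obey no variational principle. A central limit theorem for the displacement does not locate them.

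So far the connection has been made for systems with a large symmetry group. On a hyperbolic surface the resonances with $\re\gamma<1$ solve $\gamma(1-\gamma)=\lambda_k$, where $\lambda_k$ are the Laplace eigenvalues \cite{DFG}. In periodic systems Bloch theory produces a diffusive branch \cite{Gaspard}. In variable curvature one knows exponential mixing \cite{Dolgopyat,Liverani} and an explicit gap at high frequency \cite{Tsujii} for each fixed manifold. For large manifolds the closest result we know is that of Moy \cite{Moy}, who obtains a gap at bounded frequencies for random covers of an Anosov surface. As he points out, the exact correspondence with the Laplacian breaks down in variable curvature. A discrete precedent for what follows is the theorem of Kotani and Sunada \cite{KS} that the large eigenvalues of a non-backtracking matrix are real.

Here we show that the correspondence survives, without symmetry, as a variational principle. We first construct a norm which the flow decreases monotonically. This is in the spirit of Ref.~\cite{MPC} and of the anisotropic spaces of Refs.~\cite{BKL,Liverani}. We then show that the rate of decrease controls both the spatial gradient of a density and its distance from local equilibrium. That step uses the contact structure through an oscillatory integral, an idea due to Dolgopyat and Liverani. Next we remove the fast modes by a Mori--Zwanzig projection \cite{Mori}. What remains is a self-adjoint analytic matrix function, of the kind studied in Ref.~\cite{LMM}. Finally we treat the disordered grain with correctors and perturbed test functions \cite{PV,Evans}. All results concern the classical flow. We make no claim about quantum level statistics.

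Fix $n=m+1\ge2$ and numbers $B_0,B_1,\dots$. Call a closed connected Riemannian $n$-manifold $M$ \emph{admissible} if its sectional curvature is at most $-1$ and $|\nabla^j\mathrm{Rm}|\le B_j$ for all $j$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on these data. We assume nothing about the volume, the diameter or the injectivity radius.

Let $\Sigma$ be the unit tangent bundle and $\mu$ the Liouville measure, with fibres of mass one. Functions on $M$ are regarded as functions on $\Sigma$. Unmarked norms and inner products are those of $L^2(\mu)$. Let $\varphi_t$ be the geodesic flow, $X$ its generator, and $U_tf=f\circ\varphi_t$. Let $\iota$ be the operator which reverses velocities, so that $\iota U_t\iota=U_{-t}$. Let $\Lambda\ge0$ be the Laplacian of $M$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The resolvent
\begin{equation}
R(z)=\int_0^\infty e^{-zt}U_t\,dt:\ C^\infty(\Sigma)\to\mathcal D'(\Sigma)
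\end{equation}
continues meromorphically to $\mathbb C$ \cite{BL}. We call $\gamma$ a \emph{resonance} if $-\gamma$ is a pole, and its multiplicity is the rank of the residue. The resonances are also the limits of the eigenvalues of the flow with added diffusion as the noise tends to zero \cite{DZ}, which is how they enter Ref.~\cite{AASA}.

\stat{Theorem 1}{There are $c_0,C>0$ such that, for every admissible $M$, all resonances with $\re\gamma<c_0$ are real and the corresponding poles are simple. List them with multiplicity as $0=\gamma_0<\gamma_1\le\cdots$, and put $\gamma_k=c_0$ once the list is exhausted. Then
\begin{equation}
C^{-1}\min(\lambda_k,1)\le\gamma_k\le C\lambda_k\qquad\text{for all }k.\label{main}
\end{equation}}

\stat{Theorem 2}{Let $M$ be admissible and $f,h\in C^\infty(\Sigma)$. Let $A_\gamma$ be the residue of $\ip{R(z)f}{h}$ at $-\gamma$. With sums over the distinct resonances $\gamma<c_0$, and for $t\ge0$,
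\begin{equation}
\sum_\gamma|A_\gamma|\le C\|f\|_{H^1}\|h\|_{H^1},\qquad
\Big|\ip{U_tf}{h}-\sum_\gamma A_\gamma e^{-\gamma t}\Big|\le Ce^{-c_0t/2}\|f\|_{H^3}\|h\|_{H^1}.\label{expansion}
\end{equation}
If $h=\iota f$, then every $A_\gamma\ge0$.}

For a small manifold the strip may contain only $\gamma_0$. The point is that $c_0$ and $C$ do not deteriorate when $M$ is large and the slow modes are numerous. As an example, an orientable admissible surface of genus $g$ has $\lambda_{2g-2}>1/4$ \cite{BMM}. By (\ref{main}) it has at most $2g-2$ resonances in a fixed strip $\re\gamma<c$.

To describe a disordered grain, let $\mathbb Z^d$ act freely, properly and cocompactly on a connected manifold $\hat M$. Let $\omega=(\omega_j)_{j\in\mathbb Z^d}$ be independent and identically distributed with values in a finite set. Let $g_\omega$ be a smooth metric on $\hat M$ which depends on $\omega$ equivariantly and, on each compact set, only through finitely many $\omega_j$. Assume that every $g_\omega$ has curvature at most $-1$. For instance, take a $\mathbb Z^d$-cover of a closed surface of curvature $-2$, and switch a small bump on or off in each cell. The grain is $M_L=\hat M/L\mathbb Z^d$, with an $L$-periodic $\omega$ whose $L^d$ values are independent. Since there are finitely many local patterns, all grains are admissible with the same $B_j$.

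\stat{Theorem 3}{For every configuration, $\gamma_k(M_L)\asymp k^{2/d}L^{-2}$ for $1\le k\le L^d$, with constants depending on the ensemble. There is a nonrandom positive definite matrix $D$ with the following property. If $0=\nu_0<\nu_1\le\cdots$ are the numbers $4\pi^2\,l\cdot Dl$, $l\in\mathbb Z^d$, then for each $k$
\begin{equation}
L^2\gamma_k(M_L)\longrightarrow\nu_k\quad\text{in probability as }L\to\infty.
\end{equation}
If $d\le3$, then for each real $s$, in probability,
\begin{equation}
\prod_{0<\gamma_k<c_0}\Big(1+\frac{s^2}{L^4\gamma_k^2}\Big)\longrightarrow\prod_{k\ge1}\Big(1+\frac{s^2}{\nu_k^2}\Big).\label{det}
\end{equation}}

We begin the proofs by making the dynamics irreversible. Let $E^s,E^u$ be the strong stable and unstable bundles, normed by the length of the projection to $TM$. Let $\nabla_sf,\nabla_uf$ be the restrictions of $df$ to them. Comparison of Jacobi fields \cite{HI} gives, for $t\ge0$,
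\begin{equation}
\|\nabla_sU_tf\|\le e^{-t}\|\nabla_sf\|,\qquad\|\nabla_uU_tf\|\ge e^{t}\|\nabla_uf\|.\label{hyp}
\end{equation}
The form $\|\nabla_uf\|^2$ on $C^\infty(\Sigma)$ is closable, because the unstable foliation is absolutely continuous. Let $\Lambda_u\ge0$ be the self-adjoint operator of its closure. For $\beta\in(0,1)$, to be fixed below, put
\begin{gather}
W(f)=\ip{(1+\Lambda_u)^{-\beta}f}{f},\qquad\|f\|_\Hi^2=W(f)+\|\nabla_sf\|^2,\nonumber\\
\E(f)=\ip{\Lambda_u(1+\Lambda_u)^{-1-\beta}f}{f}+\|\nabla_sf\|^2 .
\end{gather}
Let $\Hi$ be the completion of $C^\infty(\Sigma)$ in this norm. The forms $W$ and $\E$ extend to $\Hi$. So does the pairing with a smooth function $h$, and
\begin{equation}
|\ip fh|\le W(f)^{1/2}\big(\|h\|+\|\nabla_uh\|\big),\qquad\|h\|_\Hi\lesssim\|h\|_{H^1}.\label{dual}
\end{equation}

By (\ref{hyp}), $U_t^*\Lambda_uU_t\ge e^{2t}\Lambda_u$. The function $(1+x)^{-\beta}$ reverses operator inequalities, by the L\"owner--Heinz theorem. Hence $W(U_tf)\le\ip{(1+e^{2t}\Lambda_u)^{-\beta}f}{f}$. Thus $U_t$ is a strongly continuous contraction semigroup on $\Hi$, and $C^\infty(\Sigma)$ is a core for its generator $X$. Differentiating at $t=0$ we find
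\begin{equation}
\re\ip{Xf}{f}_\Hi\le-\beta\,\E(f).\label{H}
\end{equation}
The central estimate says that a density which dissipates little is close to a slowly varying function of position.

\stat{Proposition}{There is $\beta\in(0,1)$, depending only on $n$ and the $B_j$, such that for every $f\in C^\infty(\Sigma)$ there is $a\in C^\infty(M)$ with
\begin{equation}
\|\nabla a\|^2+W(f-a)\lesssim\E(f).\label{prop}
\end{equation}}

For its proof we take all functions real, except in Lemma 1. We work on the unit tangent bundle $\tilde\Sigma$ of the universal cover, with the Sasaki metric and balls $B(x,\varrho)$. The letter $\theta$ denotes a small positive exponent, which may be decreased finitely many times.

We use the following classical facts \cite{HI,Anosov,PPS}. The strong leaves are uniformly $C^2$. The bundles $E^s,E^u$ are $\theta$-H\"older and uniformly transverse. They span the kernel of the contact form $\alpha$, and $d\alpha$ vanishes on each of them. On any bounded scale, the holonomies along weak leaves are $\theta$-H\"older and absolutely continuous. The logarithms of their Jacobians, and of the conditional densities of $\mu$ on leaves, are bounded and $\theta$-H\"older. The proofs of these facts use only the hyperbolicity constants and finitely many derivatives of $\varphi_1$, so they hold uniformly over admissible manifolds.

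This gives product coordinates around any $x\in\tilde\Sigma$. Let $\U,\St$ be the discs of a small fixed radius $r_0$ about $x$ in its unstable and stable leaves, with volume elements $du,ds$. Write $\U_a,\St_a$ for the concentric discs of radius $ar_0$. Let $[u,s]$ be the point where the stable leaf of $u$ meets the weak unstable leaf of $s$. The map $(u,s,\tau)\mapsto\varphi_\tau[u,s]$, $|\tau|\le10$, is bi-H\"older onto a box. In it $\mu=\rho(u,s)\,du\,ds\,d\tau$, with $\log\rho$ bounded and H\"older. On a stable plaque, $u$ and $\tau$ are constant. On an unstable plaque, $s$ and $\tau-\Delta(u,s)$ are constant, where $\Delta$ is H\"older and $|\Delta|\le1/10$.

The contact property enters in the following form, which goes back to Ref.~\cite{KB} (see also Appendix B of Ref.~\cite{Liverani}). Let $y(u,s)\in\mathbb R^{2m}$ be smooth coordinates of the point where the orbit $(u,s)$ meets a smooth transversal. Fix $y_0=y(u_0,s_0)$. Let $E,E'$ be the tangent planes at $y_0$ to the discs $\{s=s_0\}$ and $\{u=u_0\}$. The value $\Omega$ of $d\alpha$ at $y_0$ pairs $E$ with $E'$, uniformly nondegenerately. Let $\xi(u)$ be the $E$-component of $y(u,s_0)-y_0$, and $\eta(s)$ the $E'$-component of $y(u_0,s)-y_0$. These maps are injective, with $d\xi\asymp du$, $d\eta\asymp ds$ and $|y-y_0|\asymp|\xi|+|\eta|$. For $|y-y_0|\lesssim\ell$ we have
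\begin{gather}
y-y_0=\xi+\eta+O(\ell^{1+\theta}),\nonumber\\
\Delta^\square:=\Delta(u,s)-\Delta(u,s_0)-\Delta(u_0,s)+\Delta(u_0,s_0)=\pm\,\Omega(\xi,\eta)+O(\ell^{2+\theta}).\label{contact}
\end{gather}

Indeed, the four orbits are the corners of a quadrilateral in the transversal whose sides lie in weak leaves. The sides have length $O(\ell)$, and their tangents stay within angle $O(\ell^\theta)$ of $E$ or $E'$. This gives the first line. Since $\alpha$ vanishes on strong leaves, $\alpha(X)=1$ and $d\alpha(X,\cdot)=0$, the integral of $\alpha$ around the quadrilateral is $\pm\Delta^\square$. Replacing $d\alpha$ by $\Omega$ costs $O(\ell^3)$. Integrating the primitive $\Omega((y-y_0)_E,dy_{E'})$ along the four sides gives the second line.

\stat{Lemma 1}{For $F\in L^2(\U_{3/4})$, $G\in L^2(\St_{3/4})$ and real $b$,
\[
\Big|\iint F(u)G(s)e^{ib\Delta(u,s)}du\,ds\Big|\lesssim(1+|b|)^{-c}\|F\|\,\|G\|.
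\]}

\emph{Proof.} We may take $|b|$ large. Define $\ell$ by $|b|\ell^{2+\theta/2}=1$, and insert a smooth partition of unity $\zeta((y-y_0)/\ell)$, $y_0\in\ell\mathbb Z^{2m}$. Let $\|F\|_{y_0}$ and $\|G\|_{y_0}$ be the $L^2$ norms over $|\xi(u)|\le C\ell$ and $|\eta(s)|\le C\ell$.

In the term with index $y_0$, replace the cutoff by $\zeta((\xi+\eta)/\ell)$. Replace $e^{ib\Delta}$ by $e^{\pm ib\Omega(\xi,\eta)}$ times unimodular functions of $u$ and of $s$. By (\ref{contact}) the error is $O(\ell^{m+\theta/2}\|F\|_{y_0}\|G\|_{y_0})$. Now write $\zeta$ as a Fourier integral and apply Plancherel's theorem in $\xi,\eta$. This bounds the main term by $C|b|^{-m/2}\|F\|_{y_0}\|G\|_{y_0}$, and $|b|^{-m/2}\le\ell^{m+\theta/4}$. The balls $|y-y_0|\le C\ell$ have bounded overlap, so $\sum_{y_0}\ell^m\|F\|_{y_0}^2\lesssim\|F\|^2$, and likewise for $G$. The total is $O(\ell^{\theta/4}\|F\|\|G\|)$. \hfill$\square$

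\medskip
Choose a Lipschitz probability density $\sigma(s)$ supported in $\St_{3/4}$, with $\sigma\gtrsim1$ on $\St_{1/2}$. Choose a Lipschitz cutoff $\tilde\sigma(u,\tau)\ge0$ supported in $\U_{3/4}\times[-5,5]$ and equal to one on $\U_{1/2}\times[-4,4]$. Put
\[
\bar g(u,\tau)=\int\sigma(s)g(u,s,\tau)\,ds,\qquad
N_x(f,g)=\int\tilde\sigma\sigma\,(f-\bar f)(g-\bar g)\,du\,ds\,d\tau .
\]
Fix a large radius $r_1$, so that $B(x,r_1)$ contains the box and the leafwise balls of bounded radius used below. Fix a small radius $r$, so that $B(x,3r)$ lies in $\U_{1/4}\times\St_{1/4}\times[-1,1]$. For smooth $g$ let
\[
o=\min_{c\in\mathbb R}\|g-c\|_{L^2(B(x,r_1))},\qquad e_u=\|\nabla_ug\|_{L^2(B(x,r_1))}.
\]
In all local estimates we subtract the minimizing constant from $g$.

\stat{Lemma 2}{For small $\delta>0$ there is a function $p$ on $\U_{3/4}\times[-5,5]$ with $\|\bar g-p\|_{L^2}\lesssim\delta^\theta(o+e_u)$ and $\|p\|_{C^\theta}+\|\partial_\tau p\|_\infty\lesssim\delta^{-C}o$.}

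\emph{Proof.} Put $G(u,s,\tau)=g(u,s,\tau+\Delta(u,s))$, so that $G(\cdot,s,\tau)$ is the restriction of $g$ to an unstable plaque. Let $\mathcal M$ be the local maximal function of $|\nabla_ug|$ along leaves. Its $L^2$ norm on the box is $O(e_u)$. The pointwise Sobolev inequality \cite{Hajlasz} on the leaf reads $|g(y)-g(y')|\lesssim d(y,y')(\mathcal M(y)+\mathcal M(y'))$. Since holonomies are H\"older,
\[
|G(u,s,\tau)-G(u',s,\tau)|\lesssim d(u,u')^\theta\big(\mathcal M(u,s,\tau)+\mathcal M(u',s,\tau)\big).
\]

Cover $\U_{3/4}$ by $O(\delta^{-m})$ balls of radius $\delta$ with bounded overlap. Let $\zeta_i$ be a subordinate partition of unity with Lipschitz constants $O(1/\delta)$. Let $G_i(s,\tau)$ be the mean of $G$ over the $i$th ball for $|\tau|\le6$, and zero otherwise. Then $\|G_i\|\lesssim\delta^{-m/2}o$. On $\U_{3/4}\times\St_{3/4}\times[-5,5]$ the function $g$ differs from $\sum_i\zeta_i(u)G_i(s,\tau-\Delta)$ by $O(\delta^\theta e_u)$ in $L^2$.

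Split $G_i=G_i'+G_i''$ into $\tau$-frequencies below and above $\delta^{-C_1}$. By Plancherel's theorem in $\tau$ and Lemma 1, the function $\int\sigma(s)G_i''(s,\tau-\Delta)ds$ has $L^2$ norm $O(\delta^{cC_1}\|G_i\|)$. For $C_1$ large these terms add up to $O(\delta o)$. Take $p=\sum_i\zeta_i\int\sigma(s)G_i'(s,\tau-\Delta)ds$. Its bounds follow from Bernstein's inequality in $\tau$ and the H\"older continuity of $\Delta$. \hfill$\square$

\stat{Lemma 3}{For every $\varepsilon>0$,
$\ \min_c\|g-c\|_{L^2(B(x,3r))}\le\varepsilon o+C_\varepsilon\big(e_u+N_x(g,g)^{1/2}\big)$.}

\emph{Proof.} Put $Z=e_u+N_x(g,g)^{1/2}$, and let $H_0(s,\tau)$ be the mean of $G(u,s,\tau)$ over $u\in\U_{1/2}$. On $\U_{1/2}\times\St_{1/2}\times[-4,4]$, both $\bar g(u,\tau)$ and $H_0(s,\tau-\Delta)$ are within $O(Z)$ of $g$ in $L^2$. For the second function this is the Poincar\'e inequality on leaves. Let $F,H$ be the mollifications of $\bar g,H_0$ in $\tau$ at a scale $\delta_1$. By Lemma 2 we can choose $\delta_1=\delta_1(\varepsilon)$ so small that, in $L^2(\U_{1/2}\times\St_{1/2}\times[-3,3])$,
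\begin{equation}
\|\bar g-F\|\lesssim\varepsilon(o+e_u),\qquad\|F(u,\tau)-H(s,\tau-\Delta)\|\lesssim Z,\qquad\|\partial_\tau^2F\|\lesssim\delta_1^{-2}o.\label{FH}
\end{equation}
Apply the middle bound successively at $(u,s)$, $(u',s)$, $(u',s')$ and $(u,s')$. With $\Delta^\square$ the increment of $\Delta$ over this rectangle, we get
\[
\int\|F(u,\cdot-\Delta^\square)-F(u,\cdot)\|_{L^2[-2,2]}^2\,du\,du'\,ds\,ds'\lesssim Z^2.
\]

Let $(u,s)\in\U_{1/4}\times\St_{1/4}$ and let $\ell$ be small. By (\ref{contact}), the pairs $(u',s')$ with $|\Delta^\square|\asymp\ell^2$ have measure $\gtrsim\ell^{2m}$. Taylor's formula therefore gives
\[
\|\partial_\tau F\|_{L^2(\U_{1/4}\times[-2,2])}\lesssim\ell^{-2-m}Z+\ell^2\delta_1^{-2}o.
\]
Take $\ell^2=\varepsilon\delta_1^2$. Up to an $L^2$ error $O(\varepsilon o+C_\varepsilon Z)$, the function $F$ then equals a function $F_0(u)$. By (\ref{FH}) so does $H(s,\tau)$ for $|\tau|\le1$. Averaging over $s$ and $\tau$ shows that $F_0$ is constant up to the same error. Hence so is $g$ on $\U_{1/4}\times\St_{1/4}\times[-1,1]$. \hfill$\square$

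\medskip
\emph{Proof of the Proposition.} Divide a fundamental domain $\mathcal F\subset\tilde\Sigma$ into finitely many Borel sets of diameter at most $r$. Let $w_i$ be their measures, and choose a point $x_i$ in each. For $\Phi\ge0$ on $\Sigma$, invariance under the deck group gives $\int_{\mathcal F}\int_{B(x,\varrho)}\Phi(y)\,dy\,dx=\int_{\mathcal F}\Phi(y)\mu(B(y,\varrho))\,dy$. Hence for each fixed $\varrho\ge2r$,
\begin{equation}
\sum_iw_i\int_{B(x_i,\varrho)}\Phi\,d\mu\asymp\int_\Sigma\Phi\,d\mu.\label{sum}
\end{equation}
Put $O_\varrho(g)^2=\int_{\mathcal F}\int_{B(x,\varrho)}|g(x)-g(y)|^2dy\,dx$. If $d(x,y)<3\varrho/2$, a ball of radius $\varrho/4$ lies within distance $\varrho$ of both points. Averaging the triangle inequality over it gives $O_{3\varrho/2}\lesssim O_\varrho$. So every fixed radius $\varrho\ge r$ gives a quantity comparable to $O_r$. By (\ref{sum}),
\[
\sum_iw_io_i^2\lesssim O_r(g)^2\lesssim\sum_iw_i\min_c\|g-c\|^2_{L^2(B(x_i,3r))}.
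\]

Define a bounded operator $N\ge0$ on $L^2(\Sigma)$ by $\ip{Nf}{g}=\sum_iw_iN_{x_i}(f,g)$. The Poincar\'e inequality on stable leaves, and Lemma 3 with $\varepsilon$ small, give
\begin{equation}
\ip{Nf}{f}\lesssim\|\nabla_sf\|^2,\qquad O_r(g)^2\lesssim\ip{Ng}{g}+\|\nabla_ug\|^2.\label{poincare}
\end{equation}

Next, $N_x(f,g)=\int f\,k\,(g-\bar g)\,d\mu$, where $k=\tilde\sigma\sigma/\rho$ is H\"older on $\tilde\Sigma$. With $p$ from Lemma 2, write $k(g-\bar g)=k(p-\bar g)+kg-kp$. In the last two terms, mollify the H\"older functions $k$ and $kp$ at scale $\delta^{C_2}$, with $C_2$ large. This splits $k(g-\bar g)$ into a term of norm $O(\delta^\theta(o+e_u))$ and a smooth term whose unstable gradient has norm $O(\delta^{-C}(o+e_u))$. Both are supported in $B(x,r_1)$.

Project these terms to $\Sigma$, sum them with the weights $w_i$, and estimate the sums by duality from (\ref{sum}). With $Z=O_r(g)+\|\nabla_ug\|$ we obtain $\|Ng\|\lesssim Z$ and
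\[
Ng=h'+h'',\qquad\|h'\|\lesssim\delta^\theta Z,\qquad\|\nabla_uh''\|\lesssim\delta^{-C}Z.
\]
Thus $\|1_{\Lambda_u>t}Ng\|\lesssim(\delta^\theta+\delta^{-C}t^{-1/2})Z$. Taking for $\delta$ a small negative power of $t$, we bound this by $Ct^{-\beta}Z$ for some $\beta\in(0,1)$. This fixes $\beta$. A dyadic sum over $t$ gives
\begin{equation}
\|(1+\Lambda_u)^{\beta/2}Ng\|\lesssim O_r(g)+\|\nabla_ug\|.\label{smoothing}
\end{equation}

By density, the bounds on $g$ in (\ref{poincare}) and (\ref{smoothing}) hold on the form domain of $\Lambda_u$. Take $g=(1+\Lambda_u)^{-1}f$. By the spectral theorem, $\|\nabla_ug\|^2$ and $W(f-g)$ are at most $\E=\E(f)$. Therefore
\[
\ip{Ng}{g}=\ip{Ng}{g-f}+\ip{Ng}{f}\lesssim\big(O_r(g)+\E^{1/2}\big)\E^{1/2}+\ip{Ng}{g}^{1/2}\E^{1/2}.
\]
Together with (\ref{poincare}) this gives $O_r(g)^2\lesssim\E$. Let $a(q)$ be the mean of $g$ over $\tilde\Sigma$, weighted by a fixed smooth cutoff in the distance from the base point to $q$. Then $\|\nabla a\|+\|g-a\|\lesssim O_r(g)$, which proves (\ref{prop}). \hfill$\square$

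\medskip
We now separate the slow modes from the fast ones. Let $P$ be the $L^2$-orthogonal projection onto the Laplace eigenfunctions with $\lambda_k\le\kappa$, where $0<\kappa\le1$, and let $Q=1-P$. From here on $p$ and $p'$ denote elements of the range of $P$. Bochner's formula gives $\|Xp\|_{H^1}\lesssim\|\nabla p\|$. By (\ref{dual}), the operators $P$, $XP$ and $PX$ are uniformly bounded on $\Hi$. Since $Xp$ is odd in the velocity, it is orthogonal to all functions on $M$. In particular $PXP=0$.

With constants independent of $\kappa$, we have
\begin{align}
\|\nabla Pf\|&\lesssim\E(f)^{1/2},&\kappa\|f\|_\Hi^2&\lesssim\E(f)\quad\text{if }Pf=0,\label{ab}\\
|\ip{f}{Xp}|&\lesssim\E(f)^{1/2}\|\nabla p\|,&|\ip fp_\Hi-\ip fp|&\lesssim\E(f)^{1/2}\|\nabla p\|.\label{cd}
\end{align}
It suffices to check these for smooth $f$. Take $a$ from (\ref{prop}), so that $\|P(f-a)\|\lesssim\E^{1/2}$ by (\ref{dual}). The first bound follows at once. The second follows from $\|Qa\|^2\le\|\nabla a\|^2/\kappa$, and the third from $\ip{a}{Xp}=0$. The fourth follows from $1-(1+x)^{-\beta}\le x/(1+x)$.

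By (\ref{cd}), $\|\nabla PXf\|\lesssim\kappa\E^{1/2}$. So $\ip{PXf}{f}_\Hi$ and $\ip{PXf}{f}$ differ by $O(\kappa\E)$. Fix $\kappa$ so small that (\ref{H}) implies
\begin{equation}
\re\ip{QXf}{f}_\Hi+\re\ip{PXf}{f}\le-\tfrac12\beta\,\E(f)\label{H2}
\end{equation}
on the domain of $X$. The operator $QXQ$ is a bounded perturbation of $X$, so it generates a semigroup on $Q\Hi$. By (\ref{ab}) and (\ref{H2}) this semigroup has norm at most $e^{-2c_1t}$, with $c_1\gtrsim1$. Its resolvent $S(z)=(z-QXQ)^{-1}$ on $Q\Hi$ is therefore holomorphic and bounded for $\re z\ge-c_1$.

Define the memory matrix $K(z)=-PXS(z)XP$ on the range of $P$. Since $\ip{K(z)p}{p'}=\ip{S(z)Xp}{Xp'}$,
\begin{equation}
|\ip{K(z)p}{p'}|+|\ip{K'(z)p}{p'}|\lesssim\|\nabla p\|\,\|\nabla p'\|\qquad(\re z\ge-c_1).\label{Kup}
\end{equation}
Solving the $Q$-component of $(z-X)f=h$ first gives
\begin{gather}
R(z)=S(z)Q+(1+S(z)X)\,F(z)\,V(z),\label{schur}\\
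F(z)=(z+K(z))^{-1}=PR(z)P,\qquad V(z)=P+PXS(z)Q.\nonumber
\end{gather}
This holds for $\re z>0$, and by continuation for $\re z>-c_1$. So $R$ and $F$ have the same poles there. A simple pole of $F$ is a simple pole of $R$, with a residue of the same rank.

Because $\iota p=p$, the matrix $PU_tP$ is self-adjoint. Hence $K(\bar z)=K(z)^*$. Moreover,
\begin{equation}
f=p+S(z)Xp\quad\text{satisfies}\quad(z-X)f=(z+K(z))p,\qquad\|f-p\|_\Hi\lesssim\|\nabla p\|.\label{lift}
\end{equation}
At $z=0$, inequalities (\ref{H2}) and (\ref{ab}) give $\ip{K(0)p}{p}\gtrsim\E(f)\gtrsim\|\nabla p\|^2$. We now choose $c_0\le\min(1,c_1/4)$ small enough for each of the steps below. By (\ref{Kup}), on the range of $P$,
\begin{equation}
c\Lambda\le K(-\gamma)\le C\Lambda\qquad(0\le\gamma\le4c_0).\label{Kcomp}
\end{equation}

\emph{Proof of Theorem 1.} Let $|\re z|\le4c_0$ and $(z+K(z))p=h$. Applying (\ref{H}) and (\ref{ab}) to the function $f$ of (\ref{lift}) gives
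\[
\|\nabla p\|^2\lesssim|\re z|\,\|p\|^2+\|h\|\,\|p\|.
\]
Since $\ip{K(\re z)p}{p}$ is real, (\ref{Kup}) gives $|\im\ip{K(z)p}{p}|\lesssim\min(1,|\im z|)\|\nabla p\|^2$. Taking the imaginary part of $\ip hp$, we find
\[
|\im z|\,\|p\|^2\le C\|h\|\,\|p\|+C|\re z|\,|\im z|\,\|p\|^2.
\]
For $c_0$ small the last term is absorbed, so
\begin{equation}
\|F(z)\|\lesssim|\im z|^{-1}\qquad(|\re z|\le4c_0).\label{sa}
\end{equation}
All poles in this strip are therefore real.

Let $0\le\gamma\le4c_0$. On the kernel of the self-adjoint matrix $K(-\gamma)-\gamma$ we have $\|\nabla p\|^2\lesssim\gamma\|p\|^2$. By (\ref{Kup}), the compression of $1+K'(-\gamma)$ to this kernel is at least $1/2$. Taking the Schur complement with respect to the kernel shows that $F$ has at most a simple pole at $-\gamma$. Its residue $F_\gamma$ is the inverse of that compression, extended by zero. So $F_\gamma\ge0$, and its rank is the dimension of the kernel.

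Let $\mu_0(\gamma)\le\mu_1(\gamma)\le\cdots$ be the eigenvalues of $K(-\gamma)$. The resonances are thus the solutions of
\begin{equation}
\mu_k(\gamma)=\gamma,\label{secular}
\end{equation}
counted once for each $k$. By the min--max principle and (\ref{Kcomp}), $\mu_k(\gamma)\asymp\lambda_k$. In particular $\mu_0=0$, which gives $\gamma_0=0$. For $k\ge1$, (\ref{Kup}) and (\ref{Kcomp}) also give $|\log\mu_k(\gamma)-\log\mu_k(\gamma')|\lesssim|\gamma-\gamma'|$. For $c_0$ small, $\mu_k(\gamma)/\gamma$ therefore decreases strictly from $+\infty$ on $(0,c_0]$.

If (\ref{secular}) has a solution in $(0,c_0)$, that solution is $\gamma_k$, and $\gamma_k\asymp\lambda_k$. If it has none, then $\mu_k(c_0)\ge c_0$. If $k$ is beyond the range of $P$, then $\lambda_k>\kappa$. In the last two cases $\gamma_k=c_0\lesssim\lambda_k$. This proves (\ref{main}). \hfill$\square$

\medskip
\emph{Proof of Theorem 2.} Choose $\varrho\in(3c_0,4c_0)$ which is not a resonance. On the circle $|z|=\varrho$ we have $|\varrho^2-z^2|=2\varrho|\im z|$. Integrating $(\varrho^2-z^2)F(z)$ around it and using (\ref{sa}) shows that $\sum_{\gamma<\varrho}(\varrho^2-\gamma^2)F_\gamma$ is bounded. Since $F_\gamma\ge0$, it follows that
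\begin{equation}
\sum_{\gamma<c_0}|\ip{F_\gamma p}{p'}|\lesssim\|p\|\,\|p'\|.\label{bessel}
\end{equation}
Time reversal gives $\ip{R(z)p}{h}=\ip{p}{R(\bar z)\iota h}$. By (\ref{schur}) this means $\ip{(1+S(z)X)p}{h}=\ip{p}{V(\bar z)\iota h}$. Hence
\[
A_\gamma=\ip{F_\gamma V(-\gamma)f}{V(-\gamma)\iota h},
\]
which is nonnegative when $h=\iota f$. The $j$th Taylor coefficient of $V$ at zero has norm $O((2c_0)^{-j})$. Expanding both factors $V$ and applying (\ref{bessel}) term by term proves the first bound in (\ref{expansion}).

Normalize $\|f\|_{H^3}=\|h\|_{H^1}=1$. The function $\Xi(z)=\ip{R(z)f}{h}-\sum_\gamma A_\gamma/(z+\gamma)$ is holomorphic for $\re z>-c_0$. By (\ref{schur}) and (\ref{sa}) it is $O(1+|\im z|^{-1})$ for $|\re z|<c_0$. The maximum principle for $(z^2-9c_0^2/16)\,\Xi(z)$ on the disc of radius $3c_0/4$ then shows that $\Xi$ is bounded for $|\re z|\le c_0/2$. The identity $R(z)=z^{-1}+z^{-2}X+z^{-2}R(z)X^2$ gives, in the same strip,
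\[
\Xi(z)=\frac{\ip fh-\sum_\gamma A_\gamma}{z+1}+O\big((1+|z|)^{-2}\big).
\]
Inverting the Laplace transform and moving the contour to $\re z=-c_0/2$ proves the second bound. \hfill$\square$

\medskip
It remains to identify the limit in a disordered grain.

\medskip
\emph{Proof of Theorem 3.} Divide $\mu$ by the volume of $M_L$. This does not affect the homogeneous estimates above. Fix a smooth map $x:\hat M\to\mathbb R^d$ with $x(j\cdot q)=x(q)+j$. Fix $\psi\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one, and put $\psi_j=\psi(x-j)$. For a function $p$ on $M_L$, let $p_j$ be its mean over the $j$th cell, and let $p^\flat=\sum_jp_j\psi_j$. The local Poincar\'e inequality gives
\begin{equation}
\|p-p^\flat\|^2+L^{-d}\sum_{|j-j'|\le C}|p_j-p_{j'}|^2\lesssim\|\nabla p\|^2.\label{lattice}
\end{equation}

The functions $e_l=\exp(2\pi i\,l\cdot x/L)$ are asymptotically orthonormal, by the law of large numbers. Truncating the discrete Fourier series of $(p_j)$ gives
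\begin{equation}
\operatorname{dist}\big(p,\operatorname{span}\{e_l:|l|<n_0\}\big)\lesssim L\|\nabla p\|/n_0\qquad(1\le n_0\le L/2).\label{tail}
\end{equation}
By min--max, $\lambda_k\gtrsim k^{2/d}L^{-2}$ for $1\le k\le L^d$. Disjoint bump functions of diameter $\asymp Lk^{-1/d}$ give the reverse bound. Theorem 1 now yields the first assertion.

Next we construct correctors. Fix $l\in\mathbb Z^d$ and put $v=X(2\pi\,l\cdot x)$. Constants may depend on $l$. For $0<z\le c_0$ let
\[
\chi_z=-\int_0^\infty e^{-zt}\,v\circ\varphi_{-t}\,dt,\qquad\text{so that}\quad v+X\chi_z=-z\chi_z,\quad|\nabla_u\chi_z|\lesssim1.
\]
On $M_L$ we have $\chi_z=\iota f_z$, where $f_z=R(z)v$. Since $Pv=0$, the function $p=Pf_z$ solves $(z+K(z))p=PXS(z)v$. Pairing with $p$ gives $\|\nabla p\|^2\lesssim\|\nabla p\|$, because $K(z)\gtrsim\Lambda$ by (\ref{Kup}) and (\ref{Kcomp}). So $Qf_z=S(z)(v+Xp)$ is bounded in $\Hi$. As $X$ is skew on $L^2$, we also have $z\|f_z\|^2=\ip{Qf_z}{v}\lesssim1$. Thus on every grain
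\begin{equation}
\|v+X\chi_z\|+\|\nabla_u(v+X\chi_z)\|\lesssim z^{1/2}.\label{corr}
\end{equation}

Put $T_{jj'}=\psi_jX\psi_{j'}-\psi_{j'}X\psi_j$. To a corrector $\chi$ associate the lattice current $J_{jj'}=\int T_{jj'}\chi$, the integral being taken with the unnormalized measure. It is antisymmetric, vanishes for $|j-j'|>C$, and satisfies $\sum_{j'}J_{jj'}=\int\psi_j(v+X\chi)$. The $T_{jj'}$ are smooth and odd in the velocity, so for $\chi=\chi_z$ only $Qf_z$ contributes to $J$. By (\ref{dual}) and (\ref{corr}), the lattice mean of $|J_{jj'}|^2$ is $O(1)$, and that of $|\sum_{j'}J_{jj'}|^2$ is $O(z)$.

For fixed $z$, the function $\chi_z$ is a uniform limit of functions with a finite range of dependence on $\omega$. Taking expectations and letting $L\to\infty$, we obtain the same two bounds for expectations in the infinite medium. Along a sequence $z\to0$ the currents therefore converge weakly in $L^2$ to a stationary current $J^\infty$ with $\sum_{j'}J^\infty_{jj'}=0$. We use one sequence for a basis of $\mathbb Z^d$, so that $J^\infty$ is linear in $l$. Put
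\[
Y_j=\sum_{j'}(j'-j)J^\infty_{jj'},\qquad\nu(l)=-\pi\,l\cdot\mathbb EY_0/v_0,
\]
where $v_0$ is the mean volume of a cell. This is a real quadratic form in $l$, which we write as $4\pi^2\,l\cdot Dl$ with $D$ symmetric.

Let $\varepsilon>0$. By Mazur's lemma, some finite convex combination of the $\chi_z$ with $z\le\varepsilon^2$ has a current within $\varepsilon$ of $J^\infty$ in $L^2$. Truncate its time integral at a large time. The result is a smooth corrector $\chi$ with a finite range of dependence. Its current $J$ is within $2\varepsilon$ of $J^\infty$, and the left side of (\ref{corr}) is $O(\varepsilon)$ for it.

Let $G_L=(1+L^2K(0))^{-1}P$ on $L^2(M_L)$. Fix $l'$ and put $p=G_Le_{l'}$. Then $\|p\|$, $L\|\nabla p\|$ and $\|L^2K(0)p\|$ are bounded. Take $f$ from (\ref{lift}) at $z=0$, and test the equation $Xf=-K(0)p$ against
\[
\Phi=e_l(1+i\chi/L),\qquad X\Phi=iL^{-1}e_l(v+X\chi)-L^{-2}e_lv\chi.
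\]
We have $W(f-p^\flat)\lesssim L^{-2}$ by (\ref{lift}) and (\ref{lattice}). So (\ref{dual}) gives, as $L\to\infty$,
\[
L^2\ip{K(0)p}{e_l}=L^2\ip{p^\flat}{X\Phi}+O(\varepsilon)+o(1)=iL\ip{Xp^\flat}{e_l\chi}+O(\varepsilon)+o(1).
\]
Now $Xp^\flat=\frac12\sum(p_{j'}-p_j)T_{jj'}$. With $\phi(y)=e^{-2\pi il\cdot y}$, the main term is therefore, up to $o(1)$,
\begin{equation}
\frac{iL}{2\operatorname{Vol}M_L}\sum_{j,j'}(p_{j'}-p_j)\,\frac{\phi(j/L)+\phi(j'/L)}2\,J_{jj'}.\label{flux}
\end{equation}

Split $\phi$ into finitely many smooth pieces, each supported in a cube of side $1/2$ of the unit torus. For large $L$, the variables $\omega_j$ on which $J$ depends over one such cube are independent. Extend them to an independent configuration on $\mathbb Z^d$, which defines $J^\infty$ on that cube. By (\ref{lattice}), replacing $J$ by $J^\infty$ costs $O(\varepsilon)$ in expectation. Since $J^\infty$ has no divergence, summation by parts turns each piece of (\ref{flux}) into
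\[
-\frac{i}{2\operatorname{Vol}M_L}\sum_jp_j\,\nabla\phi(j/L)\cdot Y_j+o(1).
\]
By (\ref{tail}), $p$ is within $O(1/n_0)$ of a bounded combination of finitely many Fourier modes. The mean ergodic theorem therefore lets us replace $Y_j$ by $\mathbb EY_0$, with an error which tends to zero in probability. In the same way, the cell volumes in $\ip{p}{e_l}$ may be replaced by $v_0$. Adding the pieces and letting $\varepsilon\to0$, we conclude that $L^2\ip{K(0)p}{e_l}-\nu(l)\ip{p}{e_l}\to0$.

Since $p+L^2K(0)p=Pe_{l'}$ and $\|Qe_{l'}\|\to0$, this says that
\[
(1+\nu(l))\,\ip{G_Le_{l'}}{e_l}\longrightarrow\delta_{ll'}\quad\text{in probability.}
\]
Let $\Pi$ be the orthogonal projection onto the span in (\ref{tail}). Then $\|(1-\Pi)G_L\|\lesssim1/n_0$, uniformly in $L$. As $0\le G_L\le1$, we get $\nu(l)\ge0$ and $1+\nu(l)\ge c|l|$. So $D$ is positive definite, for otherwise $\nu$ would stay bounded on the lattice points near a null line.

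Since $G_L$ is self-adjoint, it is within $O(1/n_0)$ in norm of $\Pi G_L\Pi$, whose matrix converges. Hence the ordered eigenvalues of $G_L$ converge to $(1+\nu_k)^{-1}$, that is, $L^2\mu_k(0)\to\nu_k$. By (\ref{secular}), $\gamma_k=\mu_k(0)(1+O(\gamma_k))$ for large $L$, so $L^2\gamma_k\to\nu_k$.

Finally, $(L^2\gamma_k)^{-2}\lesssim k^{-4/d}$ for $1\le k\le L^d$, and this is summable when $d\le3$. The Poincar\'e inequality on small balls shows that $P$ has rank $O(L^d)$. The remaining factors in (\ref{det}) thus number $O(L^d)$, and each is $1+O(s^2L^{-4})$. This proves (\ref{det}). \hfill$\square$

\medskip
In conclusion, for geodesic flows in negative curvature the slow part of the Perron--Frobenius spectrum behaves as the spectrum of a self-adjoint operator, uniformly in the size of the system. In a disordered grain it becomes the diffusion spectrum. For $d\le3$, the slow modes in the spectral determinant of Refs.~\cite{AASA,AAA} therefore reproduce, for a typical individual grain, the determinant of Ref.~\cite{AA}. We have not estimated the contribution of the fast resonances to that determinant, and the argument does not cover billiards with hard walls. Nor is $c_0$ explicit. On hyperbolic surfaces reality persists up to $\re\gamma=1/2$, and we do not know the optimal width in variable curvature.

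\end{document}
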